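# A Short Proof of Networked Information Aggregation for Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents on a directed acyclic graph each see some of the features. Each fits a logistic predictor to those features and its parents' logits, and passes its own logit on. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam proved that the excess loss at the end of a path of length $D$ is $O(M/\sqrt D)$, provided every $M$ consecutive agents together see all features. We give a short, self-contained proof with the same hypotheses and the same constant. It needs one lemma, proved in one line: a minimizer of the loss remains a near-minimizer when all candidates are shifted by the same small function. Residual orthogonality, KL divergence, Pinsker's inequality, and the pigeonhole step are not needed. The argument also gives the known optimal rate $O(M^2/D)$ at no extra cost.

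## 1. Introduction

*Social learning* asks whether parties with partial information can reach an accurate conclusion by observing one another's opinions. DeGroot (1974) studied repeated averaging of beliefs, and Banerjee (1992) studied agents who decide in sequence. Kearns et al. (2026) posed a supervised-learning version of the question. Their agents sit in a directed acyclic graph (DAG), and each runs least squares on its own features and its parents' predictions. They showed that a long path with good feature coverage nearly matches a learner who sees every feature.

Bateni et al. (2026a) carried this guarantee over to logistic regression with Binary Cross-Entropy (BCE) loss. Their main theorem (Theorem 3.8 there) bounds the excess loss by $B_{p^*}B_XM/\sqrt D$. Here $B_{p^*}$ bounds the $\ell_1$ norm of the optimal coefficients, and $B_X^2$ bounds the second moments of the features. This paper gives a simpler proof of that theorem.

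### 1.1 Our Contributions

**Upper Bounds.** Theorem 3.3 recovers the bound above together with the bound $(B_{p^*}B_X)^2M^2/D$. The rate $O(M^2/D)$ is due to Bateni et al. (2026b). Our contribution is the proof.

An agent who saw every feature could move the incoming logit a fraction $\eta$ of the way to the optimum. By convexity, this would remove at least an $\eta$ fraction of the excess loss. We show that a block of $M$ agents does as well, up to an error $O(M\eta^2)$. In the analysis, we add to each agent's logit the part of this move whose features the block has not yet seen. The loss of the shifted logit rises by only $O(\eta^2)$ per agent, and at the end of the block the shift is zero.

**Lower Bounds.** Section 4, which the main theorem does not need, gives a short derivation of the companion $\Omega(k/D)$ lower bound of Bateni et al. (2026a).

### 1.2 From Residuals to Loss Comparisons

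The proof of Bateni et al. (2026a) follows the residual $\sigma(z_i)-y$ along the path. It uses five lemmas:

1. Each residual is orthogonal to the agent's inputs.
2. Each drop in loss equals a KL divergence.
3. That divergence controls the change in predictions, by Pinsker's inequality.
4. The excess loss is at most the correlation of the residual with the optimal logit.
5. This correlation is small after a block in which the loss drops little.

A pigeonhole argument then finds such a block. To reach $O(M^2/D)$, Bateni et al. (2026b) import this machinery and run the pigeonhole argument inside an induction on the depth.

Our proof never estimates a residual or the distance between two agents' predictions, and it treats every block alike. It only compares values of the loss, using convexity and an upper bound on curvature. For this reason regression and classification need no separate treatment. Replacing the curvature bound $1/4$ by $2$ proves the $O(M^2/D)$ rate for squared loss.

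### 1.3 Related Work

The closest works are the two papers just described. Their stable-block method originates with Kearns et al. (2026). It also appears in the account of the classification result in Woodruff et al. (2026) and in the finite-sample analysis of Bateni et al. (2026c). On the lower-bound side, Pal (2026) and Bateni et al. (2026b) improve the bound for the cyclic instance to $\Omega(\sqrt{k/D})$ by longer arguments. The latter paper also shows that the rate $M^2/D$ is optimal for $M\ge 8$ and $D\ge M^2$.

Our tools come from convex optimization. The recurrence (4) below and the step size $2/(j+1)$ are standard in the analysis of the Frank–Wolfe method (Frank and Wolfe, 1956; Jaggi, 2013) and of sequential greedy approximation (Zhang, 2003). Measuring smoothness by second differences is common in the greedy literature (Temlyakov, 2012). Adding the pending part of an update to the current iterate resembles perturbed-iterate analysis (Mania et al., 2017; Stich and Karimireddy, 2020). To our knowledge, these ideas have not previously been combined to analyze networked aggregation. No result from these works is assumed below.

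## 2. Preliminaries

The model is that of Bateni et al. (2026a).

### 2.1 Binary Classification and Logistic Regression

Let $(x,y)$ be a random pair with $x\in\mathbb R^d$, $y\in\{0,1\}$, and $\mathbb E[x_l^2]<\infty$ for all $l\in[d]$. A *logit* is an element $z$ of $\mathcal H=\operatorname{span}\{x_1,\dots,x_d\}$. It defines the predictor $p=\sigma(z)$, where $\sigma(t)=1/(1+e^{-t})$. Write $\|z\|_2=\sqrt{\mathbb E[z^2]}$. The BCE loss is

$$
L(p)=L(z)=\mathbb E[\phi_y(z)],\qquad \phi_y(t)=\log(1+e^t)-yt .
$$

It is nonnegative and finite on $\mathcal H$, because $0\le\phi_y(t)\le\log 2+|t|$. The global optimum $p^*=\sigma(z^*)$ minimizes $L$ over $\mathcal H$.

We have $\phi_y''=\sigma(1-\sigma)\in(0,\tfrac14]$. Hence $L$ is convex, and Taylor's theorem gives $\phi_y(a+b)+\phi_y(a-b)\le 2\phi_y(a)+b^2/4$. Taking expectations,

$$
L(z+h)+L(z-h)\le 2L(z)+\tfrac14\|h\|_2^2\qquad\text{for all } z,h\in\mathcal H. \tag{1}
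$$

### 2.2 Sequential Learning Protocol

Agents act in a topological order of a DAG. Agent $A_i$ has a feature set $S_i\subseteq[d]$ and a set of parents $\mathrm{Pa}(A_i)$. It outputs a logit $z_i$ minimizing $L$ over the subspace

$$
V_i=\operatorname{span}\bigl(\{x_l:l\in S_i\}\cup\{z_j:A_j\in\mathrm{Pa}(A_i)\}\bigr)\subseteq\mathcal H,
$$

and predicts $p_i=\sigma(z_i)$. As in the original model, these minima and the global minimum are taken to be attained.

On a path $A_1\to\dots\to A_D$, whose agents may also have other parents, set $z_0=0$. Then $z_{i-1}\in V_i$ for $1\le i\le D$, so

$$
\log 2=L(z_0)\ge L(z_1)\ge\dots\ge L(z_D). \tag{2}
$$

## 3. Upper Bounds

We first show that an optimal logit stays nearly optimal under a common shift $h$. The shift may involve features that the agent cannot see.

**Lemma 3.1 (Shifting a Minimizer).** *Let $z$ minimize $L$ over a subspace $V\subseteq\mathcal H$. For all $v\in V$ and $h\in\mathcal H$,*

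$$
L(z+h)\le L(v+h)+\tfrac14\|h\|_2^2 .
$$

*Proof.* By (1), the minimality of $z$, and convexity, in that order,

$$
L(z+h)+L(z-h)-\tfrac14\|h\|_2^2\;\le\;2L(z)\;\le\;2L\bigl(\tfrac{v+z}{2}\bigr)\;\le\;L(v+h)+L(z-h).
$$

Cancel $L(z-h)$. ∎

**Definition 3.2 ($M$-Coverage Condition; Kearns et al., 2026).** A path is *$M$-covered* if the feature sets of any $M$ consecutive agents on it have union $[d]$.

The main theorem follows by applying the lemma once per agent.

**Theorem 3.3 (Global Convergence Rate).** *Let $A_1\to\dots\to A_D$ be an $M$-covered path in a DAG. Suppose that*

1. *$\mathbb E[x_l^2]\le B_X^2$ for every $l\in[d]$, and*
2. *the optimal logit is $z^*=\sum_l\alpha_lx_l$ with $\|\alpha\|_1\le B_{p^*}$.*

*Then, with $B=B_{p^*}B_X$,*

$$
L(p_D)-L(p^*)\le\min\left\{\frac{BM}{\sqrt D},\ \frac{B^2M^2}{D}\right\}.
$$

*Proof.* **One block.** Fix $\eta\in[0,1]$ and a block $A_{s+1},\dots,A_{s+M}$. For $s\le i\le s+M$, let $h_i$ be the part of $\eta z^*$ that the block has not seen by step $i$:

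$$
h_i=\eta\sum_{l\notin S_{s+1}\cup\dots\cup S_i}\alpha_lx_l .
$$

Then $h_s=\eta z^*$, coverage gives $h_{s+M}=0$, and the triangle inequality gives $\|h_i\|_2\le\eta B$. Define the shifted logits

$$
g_s=(1-\eta)z_s+h_s,\qquad g_i=z_i+h_i\quad(s<i\le s+M).
$$

For $s<i\le s+M$, the logit $v=g_{i-1}-h_i$ is a multiple of $z_{i-1}$ plus $h_{i-1}-h_i$. The latter involves only features in $S_i$, so $v\in V_i$. Lemma 3.1, with $z=z_i$ and $h=h_i$, gives

$$
L(g_i)\le L(g_{i-1})+\tfrac14\eta^2B^2 .
$$

Sum over the block. Since $g_{s+M}=z_{s+M}$ and $g_s=(1-\eta)z_s+\eta z^*$, convexity yields

$$
L(z_{s+M})\le(1-\eta)L(z_s)+\eta L(z^*)+\tfrac14\eta^2MB^2. \tag{3}
$$

**The whole path.** Let $K=\lfloor D/M\rfloor$ and $e_j=L(z_{jM})-L(z^*)$. For $1\le j\le K$, inequality (3) reads

$$
e_j\le(1-\eta)e_{j-1}+\tfrac14\eta^2MB^2. \tag{4}
$$

Take $\eta=2/(j+1)$ and multiply by $j(j+1)$ to get

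$$
j(j+1)e_j\le(j-1)j\,e_{j-1}+MB^2 .
$$

For $K\ge1$ this telescopes to $e_K\le MB^2/(K+1)$. The same bound holds for $K=0$, because (1) with $z=h=z^*$ and $L(2z^*)\ge L(z^*)$ gives $e_0\le B^2/4$.

Let $\Delta=L(p_D)-L(p^*)$. By (2) and $K+1>D/M$, we have $\Delta\le e_K\le B^2M^2/D$. Also $0\le\Delta\le\log2<1$, so $\Delta\le\sqrt\Delta\le BM/\sqrt D$. ∎

## 4. Lower Bound Analysis

The curvature bound $\phi_y''\le\frac14$ also shortens the proof of the lower bound of Bateni et al. (2026a).

### 4.1 Problem Construction

We use their instance, which adapts one of Kearns et al. (2026). Let $Z_1,\dots,Z_k$ be independent standard Gaussians, and put $Z_0=0$. The features are $x_l=Z_l-Z_{l-1}$ for $l\in[k]$. The label satisfies $P(y=1\mid x)=\sigma(Z_k)$, so $z^*=Z_k$.

The network is a single path. Its agents see one feature each, in the cyclic order $x_1,\dots,x_k,x_1,\dots$. Each cycle of $k$ agents is a *pass*.

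### 4.2 Connection to Excess Loss

The next lemma and its argument come from those two papers. Let $W_r=\operatorname{span}\{x_{k-r+1},\dots,x_k\}$, with $W_0=\{0\}$.

**Lemma 4.1 (One New Feature per Pass).** *For $0\le r\le k-1$, we have $z_{kr}\in W_r$.*

*Proof.* The case $r=0$ holds since $z_0=0$. Suppose pass $r+1$ receives a logit in $W_r$. For $l<k-r$ and $w\in W_r$, the feature $x_l$ is a nondegenerate centered Gaussian independent of $(w,y)$. Since $\phi_y$ is strictly convex, Jensen's inequality gives $L(w+ax_l)>L(w)$ for $a\ne0$. The agents who see $x_1,\dots,x_{k-r-1}$ therefore output logits in $W_r$. The remaining agents of the pass see only features in $W_{r+1}$. ∎

It now suffices to exhibit one direction in which the final logit can be improved. The direction is suggested by Pal (2026), who derives the squared-loss bound from the fact that the predictor's coefficients in the basis $Z_1,\dots,Z_k$ sum to zero.

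**Theorem 4.2 (Lower Bound on Convergence).** *Let $c=\mathbb E[Z_k\sigma(Z_k)]$, a positive absolute constant. If $D=kr$ with $1\le r\le k-1$, then*

$$
L(p_D)-L(p^*)\ge\frac{2c^2}{r+1}\ge c^2\,\frac kD .
$$

*Proof.* Let $T=Z_{k-r}+\dots+Z_k\in\mathcal H$, so $\|T\|_2^2=r+1$. This variable is uncorrelated with $x_{k-r+1},\dots,x_k$. By joint Gaussianity and Lemma 4.1, it is independent of $z_D$. Hence $\mathbb E[T\sigma(z_D)]=0$, while $\mathbb E[Ty]=c$. Since $\phi_y'=\sigma-y$ and $\phi_y''\le\frac14$, Taylor's theorem gives, for every real $t$,

$$
L(z^*)\le L(z_D+tT)\le L(z_D)-tc+\tfrac18t^2(r+1).
$$

Take $t=4c/(r+1)$. ∎

## Impact Statement

This work simplifies the analysis of an existing protocol and introduces no new system or data.
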